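# A Faber–Krahn law for the Wehrl entropy with finite-dimensional quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Palma's uncertainty relations with quantum memory for the Wehrl entropy are optimal when the memory can be arbitrarily large. We find how much they improve for a memory of dimension $d$, assuming finite average energy on the $M$ measured modes. The infimum of the conditional Wehrl entropy, which is zero for an unrestricted memory, becomes
$$\frac{j_{M-1}^2}{2\,(M!\,d)^{1/M}}\left(1+O\big(d^{-1/(3M)}\big)\right)$$
as $d^{1/M}\to\infty$, uniformly in $M$. Here $j_{M-1}$ is the first positive zero of the Bessel function $J_{M-1}$. The leading term is half the lowest Dirichlet eigenvalue of a phase-space ball containing $d$ Planck cells. For fixed $M$, the Schmidt coefficients of asymptotically optimal pure states must follow the corresponding Bessel profile. The relation at fixed conditional von Neumann entropy and the tripartite relation gain much less. We strengthen both by explicit terms of order $d^{-2/M}$, and construct states showing that this order is optimal for every fixed $M$.

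## 1 Introduction

An observer who is entangled with a quantum system can predict measurements on it better than one who holds only classical information. Entropic uncertainty relations with quantum memory limit this advantage [1, 2]. They usually allow the memory to be arbitrarily large. Its size matters, however, in bounded-storage cryptography [3] and in the certification of high-dimensional entanglement [4, 5].

For a system $A$ of $M$ bosonic modes, the differential entropy $S(Z)$ of the heterodyne outcome $Z$ is the Wehrl entropy [6]. Lieb proved that $S(Z)\ge M$ [7]. Using the conditional Entropy Power Inequality [8], De Palma [9] proved that in the presence of quantum memories $B$ and $C$
$$S(Z|B)\ge M\ln\left(e^{S(A|B)/M}+1\right)\ge0,\tag{1}$$
$$S(Z|B)+S(Z|C)\ge M\ln4.\tag{2}$$
He also showed that Gaussian states with diverging squeezing approach equality. These states need infinite-dimensional memories.

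To our knowledge, the best available bound on $S(Z|B)$ for a memory of dimension $d$ follows from the optimality of thermal states for the Wehrl entropy at given von Neumann entropy [10]. It behaves as $eM/(2d^{1/M})$ (Remark 1). Later bosonic entropy inequalities [11, 12, 13, 14] also have Gaussian optimizers, and take into account the entropy of a state but not its rank. The Faber–Krahn inequality of Nicola and Tilli [15] concerns a different quantity, the probability that $Z$ falls in a set of given volume.

Here we determine the effect of the dimension for states with finite average energy. Define
$$\Lambda=\frac{j_{M-1}^2}{2\,(M!\,d)^{1/M}},\qquad b=\left(\frac\Lambda M\right)^{1/3}.\tag{3}$$
Our main result is that, for all $M\ge1$ and $d\ge2$, the infimum of $S(Z|B)$ with $\dim B\le d$ lies between $\Lambda e^{-3b}$ and $\Lambda/(1-d^{-1/M})$ (Theorems 2 and 5). For one mode it is asymptotically $2.89\ldots/d$, against $1.35\ldots/d$ for the bound from [10]. The lower bound needs only Schmidt number at most $d$ and a memory of finite entropy, so it also witnesses the Schmidt number. For fixed $M$, we identify the limiting Schmidt spectrum of the optimal pure states (Theorem 6).

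If $S(A|B)$ is kept fixed, or if there are two memories, the exponent doubles. We improve (1) and (2) by terms of order $d^{-2/M}$ (Theorems 3 and 4). This order is optimal for each fixed $M$ (Theorem 7), and our constants are the largest that hold for all $M$ at once (Theorem 8). We do not determine the best constants in these two relations for a fixed $M$.

All the lower bounds start from a version of (1) with a remainder involving the Fisher information of $Z$ (Theorem 1). Fisher information entered the study of the Wehrl entropy with Carlen [16]. Our proof uses Stam's heat-flow method [17], which De Palma and Huber developed for classical variables with quantum memory [18]. Their conditional Fisher information is an average of elementary monotone metrics [19, 20], and we apply Stam's argument to each of these separately. We then show that a state with small conditional Wehrl entropy and Schmidt rank $d$ occupies little more than $d$ Planck cells. A standard truncation [21] allows us to apply the classical Faber–Krahn inequality.

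Section 2 fixes the notation and states the known results that we use. Section 3 proves the inequality with remainder. Sections 4 and 5 treat one and two memories, and Section 6 constructs the states that prove optimality.

## 2 Gaussian quantum systems

The system $A$ has ladder operators $\hat a_1,\dots,\hat a_M$, photon-number operator $\hat N$ and Fock basis $|\mathbf k\rangle$, $\mathbf k\in\mathbb N^M$. We use multi-index notation. The eigenvalue $k$ of $\hat N$ has multiplicity $D_k=\binom{k+M-1}{k}$. We set
$$\Psi(t)=t\ln t,\qquad g(t)=\Psi(t+1)-\Psi(t).$$
*Throughout, all states satisfy $\operatorname{Tr}\hat N\hat\rho_A<\infty$, and all memories have finite von Neumann entropy.*

### 2.1 Coherent states and the conditional Wehrl entropy

Volumes, integrals and norms on $\mathbb C^M$ refer to $dz=d^{2M}z/\pi^M$. The coherent states
$$|z\rangle=e^{-|z|^2/2}\sum_{\mathbf k}\frac{z^{\mathbf k}}{\sqrt{\mathbf k!}}\,|\mathbf k\rangle$$
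satisfy $\int|z\rangle\langle z|\,dz=\hat{\mathbb I}$. For a state $\hat\rho_{AB}$, let $\hat Q_B(z)=\langle z|\hat\rho_{AB}|z\rangle$ and $Q=\operatorname{Tr}\hat Q_B$. Then $Q$ is the density of $Z$, and $\int|z|^2Q\,dz=\operatorname{Tr}\hat N\hat\rho_A+M$. The Wehrl entropy and its conditional version are
$$S(Z)=-\int\Psi(Q)\,dz,\qquad S(Z|B)=-\int\operatorname{Tr}\Psi(\hat Q_B)\,dz-S(B).\tag{4}$$
The conditional states $\hat Q_B/Q$ have nonnegative entropy, so
$$S(Z|B)\ge S(Z)-S(B),\tag{5}$$
with equality if they are pure. The proof of (2) in [9] shows that every state on $ABC$ satisfies
$$S(Z|C)\ge S(Z|B)-S(A|B),\tag{6}$$
with equality if the state is pure.

### 2.2 Schmidt number

A state has Schmidt number at most $d$ if $\hat\rho_{AB}=\int|\psi\rangle\langle\psi|\,d\pi(\psi)$ for a probability measure $\pi$ on pure states of Schmidt rank at most $d$ [4]. This always holds if $\dim B\le d$.

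We have $-S(Z|B)=\int\operatorname{Tr}\hat Q_B(\ln\hat Q_B-\ln\hat\rho_B)\,dz$. The integrand is a relative entropy, so it is convex and lower semicontinuous in the state. It is bounded below by $\Psi(Q)\ge-|z|^2Q-e^{-|z|^2}$. Jensen's inequality and Fubini's theorem therefore give
$$S(Z|B)_{\hat\rho}\ge\int S(Z|B)_\psi\,d\pi(\psi).\tag{7}$$

### 2.3 Classical inequalities

Let $\nabla$ be the gradient on $\mathbb R^{2M}$, and let $\partial_i=\partial/\partial z_i$ and $\bar\partial_i=\partial/\partial\bar z_i$. The Fisher information of $Z$ is
$$\mathcal J=\int\big|\nabla\sqrt Q\big|^2dz=\sum_{i=1}^M\int\frac{|\bar\partial_iQ|^2}{Q}\,dz.$$
Stam's inequality [17], valid for every density with finite second moment, reads
$$\mathcal J\ge M\,e^{1-S(Z)/M}.\tag{8}$$

For $0\le v\in H^1(\mathbb R^{2M})$, let $v^*$ be its decreasing rearrangement on $(0,\infty)$. By the Pólya–Szegő inequality, the Dirichlet integral of $v^*(|z|^{2M}/M!)$ is at most that of $v$. If $v$ vanishes outside a set of volume $V$, this gives the Faber–Krahn inequality [22]
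$$\int|\nabla v|^2dz\ge\frac{j_{M-1}^2}{(M!\,V)^{1/M}}\int v^2dz.\tag{9}$$
The constant is the lowest Dirichlet eigenvalue of the ball of volume $V$.

Finally, let $K$ be a Poisson variable with mean $y$, and let $f:\mathbb N\to(0,\infty)$ be bounded. Wu's inequality [23] states that
$$\mathbb E\,\Psi(f(K))-\Psi(\mathbb Ef(K))\le y\,\mathbb E\left[f(K+1)\ln\frac{f(K+1)}{f(K)}-f(K+1)+f(K)\right].\tag{10}$$

## 3 Conditional Wehrl entropy and Fisher information

**Theorem 1 (Fisher information remainder).** *Let $B$ be finite-dimensional and let $\hat\rho_{AB}$ have finite average energy. Set*
$$x=\frac{S(Z|B)}M,\qquad y=\frac{S(Z|B)-S(A|B)}M,\qquad\delta=\frac{\mathcal J}M.$$
*Then*
$$S(Z|B)\ge\frac{\mathcal J}2,\tag{11}$$
$$\sqrt{e^{-2x}+\frac{\delta^2}{12}}+\sqrt{e^{-2y}+\frac{\delta^2}{12}}\le1.\tag{12}$$

### 3.1 Proof of Theorem 1

By Lemma 3 in the Appendix, we may assume that the photon number of $A$ is bounded. Let $|\psi\rangle_{ABC}$ be a purification with $C$ finite-dimensional. By (6), $y=S(Z|C)/M$. Both $\hat Q_B$ and $\hat Q_C$ are matrix polynomials in $z,\bar z$ multiplied by $e^{-|z|^2}$.

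Let $R$ be a positive semidefinite matrix-valued Schwartz function with $\int\operatorname{Tr}R\,dz=1$. For $0<s<1$, define
$$\mathcal J_s(R)=\sum_{i=1}^M\int\sum_{k,l}\frac{|(\bar\partial_iR)_{kl}|^2}{s\,q_l+(1-s)\,q_k}\,dz,\tag{13}$$
where the entries refer to an eigenbasis of $R(z)$ with eigenvalues $q_k$. Terms with $q_k=q_l=0$ are omitted; their numerators vanish because $R\ge0$.

For bounded measurable matrix functions $X=(X_1,\dots,X_M)$, put
$$\|X\|_R^2=\sum_i\int\operatorname{Tr}\left[R\left(sX_i^\dagger X_i+(1-s)X_iX_i^\dagger\right)\right]dz.$$
The Cauchy–Schwarz inequality gives
$$\Big|\sum_i\int\operatorname{Tr}\big[X_i^\dagger\,\bar\partial_iR\big]\,dz\Big|^2\le\mathcal J_s(R)\,\|X\|_R^2.\tag{14}$$
Truncating $(X_i)_{kl}=(\bar\partial_iR)_{kl}/(sq_l+(1-s)q_k)$ shows that $\mathcal J_s(R)$ is the best constant in (14). We set
$$u_B(s)=\frac{s\,\mathcal J_s(\hat Q_B)}M,\qquad u_C(s)=\frac{s\,\mathcal J_s(\hat Q_C)}M.$$

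**Lemma 1.** *We have $u_B(s)+u_C(1-s)\le1$. Moreover, $u_B(s)-s\delta$ and $u_C(s)-s\delta$ are nonnegative and nondecreasing.*

*Proof.* Let $\psi(z)=\langle z|\psi\rangle$ and $\phi_i(z)=\langle z|(\hat a_i-z_i)|\psi\rangle$, which are vectors of $BC$. Since $e^{|z|^2/2}\psi(z)$ is a polynomial in $\bar z$, on which $\hat a_i$ acts as $\bar\partial_i$,
$$\bar\partial_i\big(|\psi(z)\rangle\langle\psi(z)|\big)=|\phi_i(z)\rangle\langle\psi(z)|,\qquad\|\phi_i\|^2=Q+\partial_i\bar\partial_iQ.$$
In particular, $\int\|\phi_i\|^2dz=1$.

Fix $z$, enlarge $B$ or $C$ so that their dimensions agree, and take a Schmidt decomposition $\psi(z)=\sum_k\sqrt{q_k}\,|k\rangle|k\rangle$. Write $\phi_i(z)=\sum_{k,l}\phi_{i,kl}|k\rangle|l\rangle$ in the same bases. Then
$$(\bar\partial_i\hat Q_B)_{kl}=\phi_{i,kl}\sqrt{q_l},\qquad(\bar\partial_i\hat Q_C)_{lk}=\phi_{i,kl}\sqrt{q_k}.$$
In $s\mathcal J_s(\hat Q_B)+(1-s)\mathcal J_{1-s}(\hat Q_C)$, the term $|\phi_{i,kl}|^2$ is either omitted or has coefficient
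$$\frac{sq_l}{sq_l+(1-s)q_k}+\frac{(1-s)q_k}{sq_l+(1-s)q_k}=1.$$
Summing and integrating proves the first claim.

Next, write $\bar\partial_i\hat Q_B=(\bar\partial_iQ/Q)\,\hat Q_B+Y_i$ where $Q>0$. Since $\operatorname{Tr}Y_i=0$, the cross terms in (13) vanish, and
$$u_B(s)=s\delta+\frac1M\sum_i\int\sum_{k,l}\frac{s\,|(Y_i)_{kl}|^2}{sq_l+(1-s)q_k}\,dz.$$
Every fraction is nonnegative and nondecreasing in $s$. The same argument applies to $C$. ∎

**Lemma 2.** *We have $x\ge-\int_0^1\ln u_B(s)\,ds$ and $y\ge-\int_0^1\ln u_C(s)\,ds$.*

*Proof.* It suffices to treat $B$, which we restrict to the support of $\hat\rho_B$. Let $R=\hat Q_B$. Let $W$ be an independent Gaussian variable with density $t^{-M}e^{-|w|^2/t}$, and put $R_t(z)=\mathbb E\,R(z-W)$. Then
$$\partial_tR_t=\sum_i\partial_i\bar\partial_iR_t,\qquad\bar\partial_iR_t(z)=\mathbb E\,(\bar\partial_iR)(z-W)=-\frac1t\,\mathbb E\big[W_i\,R(z-W)\big].$$

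Given a bounded $X$, let $X'(z)=\mathbb E\,X(z+W)$ and $X''(z)=X(z+W)-X'(z)$. The two expressions for $\bar\partial_iR_t$, together with $\mathbb EW=0$, give
$$\ell:=\sum_i\int\operatorname{Tr}\big[X_i^\dagger\bar\partial_iR_t\big]dz=\sum_i\int\operatorname{Tr}\big[X_i'^\dagger\bar\partial_iR\big]dz=-\frac1t\,\mathbb E\sum_iW_i\int\operatorname{Tr}\big[X_i''^\dagger R\big]dz.$$
By (14), $|\ell|^2\le\mathcal J_s(R)\|X'\|_R^2$. By Cauchy–Schwarz and $\mathbb E|W|^2=Mt$, also $|\ell|^2\le(M/t)\,\mathbb E\|X''\|_R^2$. Since $\|X\|_{R_t}^2=\|X'\|_R^2+\mathbb E\|X''\|_R^2$, the optimality of the constant in (14) yields
$$\frac1{\mathcal J_s(R_t)}\ge\frac1{\mathcal J_s(R)}+\frac tM.\tag{15}$$

The function $R_t$ is $e^{-|z|^2/(1+t)}$ times a matrix polynomial whose coefficients are smooth in $t\ge0$. Hence $H(t)=-\int\operatorname{Tr}\Psi(R_t)\,dz$ is continuous on $[0,\infty)$. For $t>0$,
$$\hat{\mathbb I}\ge R_t(z)\ge t^{-M}e^{-2|z|^2/t}\int e^{-2|w|^2/t}R(w)\,dw,$$
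and the last integral is positive definite. Thus $\|\ln R_t(z)\|=O(1+|z|^2)$, locally uniformly in $t>0$. We may therefore differentiate under the integral and integrate by parts, with vanishing boundary terms on large spheres:
$$H'(t)=\sum_i\int\sum_{k,l}|(\bar\partial_iR_t)_{kl}|^2\,\frac{\ln q_k-\ln q_l}{q_k-q_l}\,dz=\int_0^1\mathcal J_s(R_t)\,ds.\tag{16}$$
Here $q_k$ are the eigenvalues of $R_t(z)$, and the quotient means $1/q_k$ when $q_k=q_l$.

The memory can be prepared from $Z$, so data processing gives
$$H(t)-S(B)=S(Z+W|B)\ge S(Z+W|Z)=M(1+\ln t).$$
Integrating (16) and using (15), we obtain
$$x=\frac{H(0)-S(B)}M\ge1-\int_0^1\ln\left(\frac1t+\frac{\mathcal J_s(R)}M\right)ds.$$
By Lemma 1, $0<\mathcal J\le\mathcal J_s(R)\le M/s$, so we can let $t\to\infty$ under the integral. The claim follows from $\int_0^1\ln s\,ds=-1$. ∎

Lemma 1 gives $u_B(s)\le1-(1-s)\delta$. Lemma 2 then implies $x\ge\int_0^1(1-s)\delta\,ds=\delta/2$, which is (11).

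For (12), let $\bar u_B=\int_0^1u_B\,ds$. By Lemma 1, $u_B(s)=\bar u_B+\delta(s-\frac12)+\tau(s)$ with $\tau$ nondecreasing and of mean zero. Lemma 2 and Jensen's inequality give
$$e^{-2x}\le\int_0^1u_B(s)\,u_B(1-s)\,ds=\bar u_B^2-\frac{\delta^2}{12}-2\delta\int_0^1\left(s-\tfrac12\right)\tau(s)\,ds+\int_0^1\tau(s)\,\tau(1-s)\,ds.$$
The last two terms are nonpositive by Chebyshev's integral inequality. Therefore $\sqrt{e^{-2x}+\delta^2/12}\le\bar u_B$, and similarly $\sqrt{e^{-2y}+\delta^2/12}\le\bar u_C$. Lemma 1 gives $\bar u_B+\bar u_C\le1$, which proves (12). ∎

## 4 Bipartite uncertainty relations with finite-dimensional memory

**Theorem 2 (Faber–Krahn uncertainty relation).** *Let $\hat\rho_{AB}$ have finite average energy, $S(B)<\infty$, and Schmidt number at most $d$. With $\Lambda$ and $b$ as in (3),*
$$S(Z|B)\ge\Lambda\,e^{-3b}.\tag{17}$$
*In particular, (17) holds for all states of finite average energy with $\dim B\le d$.*

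**Remark 1.** The main theorem of [10] states that $S(Z)\ge M+M\ln\big(1+g^{-1}(S(A)/M)\big)$. Applying it to pure states, where $S(A)\le\ln d$, and using (7) gives
$$S(Z|B)\ge M\left(1-n\ln\frac{n+1}n\right),\qquad M\,g(n)=\ln d.\tag{18}$$
For fixed $M$ and $d\to\infty$, the right-hand side is asymptotic to $eM/(2d^{1/M})$. This is strictly smaller than $\Lambda$ for every $M$. Indeed, the squared normalized Dirichlet ground state of the ball of unit volume has negative entropy, so (8) gives $j_{M-1}^2/(M!)^{1/M}>eM$. For small $d$, (18) remains stronger than (17).

**Theorem 3 (bipartite relation at given conditional entropy).** *Let $\hat\rho_{AB}$ have finite average energy, with $\dim B\le d$. Then*
$$S(Z|B)\ge M\ln\left(\sqrt{e^{2S(A|B)/M}+\epsilon}+\sqrt{1+\epsilon}\right),\qquad\epsilon=\frac{e^2}{12\,d^{2/M}}.\tag{19}$$

### 4.1 Proof of Theorem 2

By (7), we may assume that the state is pure and $\dim B\le d$. Let $\hat\rho_A=\sum_{k=1}^d\lambda_k|e_k\rangle\langle e_k|$ with orthonormal $|e_k\rangle$, and put
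$$G=S(Z|B)=S(Z)-S(A),\qquad p_k(z)=|\langle z|e_k\rangle|^2,\qquad P=\sum_{k=1}^dp_k.$$
Then $Q=\sum_k\lambda_kp_k$, $P\le1$ and $\int P\,dz=d$. Jensen's inequality gives $\sum_kp_k\Psi(\lambda_k)\ge Q\ln(Q/P)$. Consequently
$$G=\int\Big(\sum_kp_k\Psi(\lambda_k)-\Psi(Q)\Big)dz\ge\int Q\ln\frac1P\,dz.\tag{20}$$

The function $Q$ is real analytic, nonconstant and integrable. Its level sets, including its zero set, therefore have volume zero, and we can choose $\theta>0$ such that $\{Q>\theta\}$ has volume exactly $V=d\,e^{Mb}$. Define
$$w=\min(Q,\theta),\qquad v=\sqrt Q-\sqrt w=\big(\sqrt Q-\sqrt\theta\big)_+.$$

We first bound $w$. We have $w\le Q$, $w\le\theta$ and $\|w\|_1\ge\theta V$. By (20) and the log-sum inequality,
$$G\ge\int w\ln\frac w{\theta P}\,dz\ge\|w\|_1\ln\frac{\|w\|_1}{\theta d}\ge Mb\,\|w\|_1.\tag{21}$$

The function $v$ vanishes outside a set of volume $V$, and $|\nabla v|\le|\nabla\sqrt Q|$. By (11) and (9),
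$$G\ge\frac12\int|\nabla v|^2dz\ge\Lambda e^{-b}\,\|v\|_2^2.\tag{22}$$

Since $\Lambda=Mb^3$, the two estimates give
$$1=\big\|\sqrt Q\big\|_2\le\|v\|_2+\|w\|_1^{1/2}\le\sqrt{\frac G\Lambda}\left(e^{b/2}+b\right)\le\sqrt{\frac G\Lambda}\;e^{3b/2},$$
which is (17). ∎

### 4.2 Proof of Theorem 3

We use the notation of Theorem 1. By (5), $S(Z)\le Mx+\ln d$, so (8) gives
$$\delta\ge e^{1-x}\,d^{-1/M}.\tag{23}$$
Thus $\delta^2/12\ge\epsilon\,e^{-2x}$. Inserting this in (12) and multiplying by $e^x$, we get
$$e^x\ge\sqrt{1+\epsilon}+\sqrt{e^{2(x-y)}+\epsilon}.$$
This is (19), because $x-y=S(A|B)/M$. ∎

## 5 Tripartite uncertainty relation with finite-dimensional memories

**Theorem 4 (tripartite relation).** *Let $\hat\rho_{ABC}$ have finite average energy, with $\dim B\le d_B$ and $\dim C\le d_C$. Then*
$$S(Z|B)+S(Z|C)\ge M\ln\left(4+\frac{e^2}{3\,(d_Bd_C)^{1/M}}\right).\tag{24}$$

*Proof.* Let $y'=S(Z|C)/M$. By (6), $y'\ge y$, so (12) also holds with $y'$ in place of $y$. We square it and apply the arithmetic–geometric mean and Cauchy–Schwarz inequalities:
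$$1\ge4\sqrt{\left(e^{-2x}+\frac{\delta^2}{12}\right)\left(e^{-2y'}+\frac{\delta^2}{12}\right)}\ge4e^{-x-y'}+\frac{\delta^2}3.$$
Applying (23) to each memory gives $\delta^2\ge e^{2-x-y'}(d_Bd_C)^{-1/M}$. Multiplication by $e^{x+y'}$ proves the claim. ∎

## 6 Optimality of the uncertainty relations

### 6.1 Laguerre states

Let $L_k$ be the generalized Laguerre polynomial of degree $k$ and parameter $M-1$, and let $\xi_n$ be the smallest zero of $L_n$.

**Theorem 5 (optimality of the Faber–Krahn relation).** *Let $d\ge2$, and let $n$ be the largest integer with $\binom{n+M-1}M\le d$. The unit vector*
$$|\psi\rangle_{AB}=\sum_{|\mathbf k|<n}c_{|\mathbf k|}\,|\mathbf k\rangle|\mathbf k\rangle,\qquad c_k\propto\frac{L_k(\xi_n)}{D_k},\quad c_0>0,$$
*has Schmidt rank at most $d$ and satisfies*
$$S(Z|B)\le2\xi_n\le\frac\Lambda{1-d^{-1/M}}.\tag{25}$$

*Proof.* The Schmidt rank is at most $\sum_{k<n}D_k=\binom{n+M-1}M$. Set $c_k=0$ for $k\ge n$, which agrees with $L_n(\xi_n)=0$. By the interlacing of the zeros, $c_k>0$ for $k<n$ and $\xi_n\le\xi_1=M$.

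Since $(k+1)D_{k+1}=(k+M)D_k$, the Laguerre recurrence $(k+1)L_{k+1}(t)=(2k+M-t)L_k(t)-(k+M-1)L_{k-1}(t)$ [24] becomes
$$(k+M)(c_k-c_{k+1})-k\,(c_{k-1}-c_k)=\xi_n\,c_k,\qquad0\le k<n.\tag{26}$$
By induction, the sequence $c_k$ is nonincreasing.

Let $K$ be Poisson with mean $|z|^2$. Then $Q(z)=\mathbb E\,c_K^2$, and
$$\int\Pr[K=k]\,dz=D_k,\qquad\int|z|^2\Pr[K=k]\,dz=(k+M)D_k.$$
It follows that
$$S(Z|B)=\int\Big(\mathbb E\,\Psi(c_K^2)-\Psi(\mathbb E\,c_K^2)\Big)dz.$$

For $0\le t\le1$ we have $\Psi(t^2)-t^2+1\le2(1-t)^2$. Indeed, the right side minus the left side vanishes with its derivative at $t=1$ and has second derivative $-4\ln t\ge0$. Thus, for nonincreasing $f$, the bracket in (10) is at most $2\big(\sqrt{f(K)}-\sqrt{f(K+1)}\big)^2$. We apply (10) to $f(k)=c_k^2+\varepsilon$, let $\varepsilon\to0$, and integrate over $z$:
$$S(Z|B)\le2\sum_k(k+M)D_k\,(c_k-c_{k+1})^2=2\xi_n.$$
The equality follows on multiplying (26) by $D_kc_k$ and summing.

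It remains to bound $\xi_n$. Let $\kappa=n+M/4$. The functions $U_1(t)=e^{-t/2}t^{M/2}L_n(t)$ and $U_2(t)=\sqrt t\,J_{M-1}(2\sqrt{\kappa t})$ satisfy [24]
$$U_1''+\left(\frac\kappa t+\frac{1-(M-1)^2}{4t^2}+\frac{M-t}{4t}\right)U_1=0,\qquad U_2''+\left(\frac\kappa t+\frac{1-(M-1)^2}{4t^2}\right)U_2=0.$$
Their Wronskian vanishes at $0$, and $(M-t)/(4t)>0$ on $(0,\xi_n)$. By Sturm's comparison theorem, $U_2$ has no zero in $(0,\xi_n)$. Hence $\xi_n\le j_{M-1}^2/(4\kappa)$.

The maximality of $n$ gives
$$M!\,d<(n+1)\cdots(n+M)\le\left(n+\frac{M+1}2\right)^M.$$
Also $(M+2)/4\le(M!)^{1/M}$. This is clear for $M=1$, and follows from $M!\ge((M+1)/e)^M$ for $M\ge2$. Therefore
$$\kappa\ge(M!\,d)^{1/M}-\frac{M+2}4\ge(M!\,d)^{1/M}\big(1-d^{-1/M}\big),$$
and (25) follows. ∎

**Corollary 1 (minimum conditional Wehrl entropy).** *Over the states of finite average energy with $\dim B\le d$,*
$$\inf S(Z|B)=\frac{j_{M-1}^2}{2\,(M!\,d)^{1/M}}\left(1+O\big(d^{-1/(3M)}\big)\right)\qquad\text{for }d\ge2^M,$$
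*with an absolute implied constant. The same holds over the states of finite average energy with $S(B)<\infty$ and Schmidt number at most $d$.*

*Proof.* As $M\to\infty$, $j_{M-1}\sim M$ and $(M!)^{1/M}\sim M/e$. Hence $b$ is at most an absolute constant times $d^{-1/(3M)}$. Now combine (17) and (25). ∎

**Theorem 6 (Schmidt spectrum of the optimal states).** *Fix $M$. For each $d$, take a pure state of finite average energy and Schmidt rank at most $d$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of its marginal. If $S(Z|B)/\Lambda\to1$ as $d\to\infty$, then*
$$\sqrt{d\,\lambda_{\lceil td\rceil}}\longrightarrow f(t)=c\;t^{-\frac{M-1}{2M}}\,J_{M-1}\big(j_{M-1}\,t^{1/(2M)}\big)\qquad\text{in }L^2(0,1),$$
*where $c>0$ normalizes $f$.*

*Proof.* We keep the notation of Section 4.1 and complete the $|e_k\rangle$ to a basis, with $\lambda_k=0$ for $k>d$. On the pairs $(k,z)$, the measure $p_k(z)\,dz$ has the counting measure and $dz$ as marginals. Since $(\sqrt\lambda-\sqrt Q)^2\le\lambda\ln(\lambda/Q)-\lambda+Q$,
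$$\sum_k\int p_k\big(\sqrt{\lambda_k}-\sqrt Q\big)^2dz\le G.$$
Decreasing rearrangement is a contraction in $L^2$. Together with (21), this gives
$$\left\|\sqrt{\lambda_{\lceil\cdot\rceil}}-v^*\right\|_{L^2(0,\infty)}\le\sqrt G+\|w\|_1^{1/2}\le\sqrt G+\sqrt{\frac G{Mb}}\longrightarrow0.$$
In particular, $\|v\|_2\to1$.

The function $v^*(|z|^{2M}/M!)$ is nonnegative and supported in the ball of volume $V$. By (22) and the Pólya–Szegő inequality, its Dirichlet integral is at most $2G$. This is $1+o(1)$ times the lowest Dirichlet eigenvalue $2\Lambda e^{-b}$ of that ball. The ratio of the first two eigenvalues of a ball exceeds one and does not depend on the radius. After rescaling, the function therefore converges in $L^2$ to the positive ground state, which means that $\sqrt V\,v^*(Vt)\to f(t)$. The claim follows from $V/d\to1$. ∎

### 6.2 Filtered beam-splitter states

The optimal tripartite states of [9] can be viewed as a beam splitter acting on one half of an infinitely squeezed two-mode state. We apply photon-number filters to its two outputs. Let $\eta_1,\eta_2>0$ with $\eta_1+\eta_2=1$. For nonzero, finitely supported $\alpha,\beta:\mathbb N\to[0,\infty)$, define
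$$|\psi\rangle_{ABC}\propto\sum_{\mathbf k,\mathbf l}\sqrt{\alpha(|\mathbf k|)\,\beta(|\mathbf l|)\,\frac{(\mathbf k+\mathbf l)!}{\mathbf k!\,\mathbf l!}\,\eta_1^{|\mathbf k|}\eta_2^{|\mathbf l|}}\;|\mathbf k+\mathbf l\rangle|\mathbf k\rangle|\mathbf l\rangle.\tag{27}$$
Then, with a proportionality constant independent of $z$,
$$\langle z|\psi\rangle\propto\sqrt{\alpha(\hat N)}\,\big|\sqrt{\eta_1}\,\bar z\big\rangle\otimes\sqrt{\beta(\hat N)}\,\big|\sqrt{\eta_2}\,\bar z\big\rangle.\tag{28}$$
This is a product vector, so (5) is an equality for both memories.

The state $\hat\rho_B$ is diagonal in the Fock basis. Its eigenvalues depend only on $|\mathbf k|$, because under the density $|\langle\mathbf k|z\rangle|^2$ the variable $|z|^2$ has the Gamma distribution of shape $|\mathbf k|+M$.

**Theorem 7 (optimality of the order $d^{-2/M}$).** *Fix $M$ and $\sigma\in\mathbb R$. There are pure states of finite average energy with $\dim B,\dim C\le d$ such that, as $d\to\infty$,*
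$$S(A|B)=\sigma+O(d^{-2/M}),$$
$$S(Z|B)=M\ln\big(1+e^{\sigma/M}\big)+O(d^{-2/M}),\qquad S(Z|C)=M\ln\big(1+e^{-\sigma/M}\big)+O(d^{-2/M}).$$
*For $\sigma=0$ they satisfy $S(Z|B)+S(Z|C)=M\ln4+O(d^{-2/M})$.*

*Proof.* In (27), choose
$$\eta_1=\frac1{1+e^{\sigma/M}},\qquad\alpha(k)=\varphi(k/n_1),\qquad\beta(k)=\varphi(k/n_2),$$
where $\varphi(r)=(1-r)_+^5$, $n=\lfloor d^{1/M}\rfloor$ and $n_i=\eta_in$. Each memory holds fewer than $n$ photons, so it needs dimension at most $n^M\le d$.

For a function $\chi$, let $T_i\chi(r)=\mathbb E\,\chi(K/n_i)$, with $K$ Poisson of mean $n_ir$. Put $f_i=T_i\varphi$ and $h(k/n_1)=\mathbb E\,f_2(\Gamma/n_1)$, with $\Gamma$ a Gamma variable of shape $k+M$. Introduce
$$d\mu=\frac{r^{M-1}\,dr}{(M-1)!},\qquad\mu_1=n_1^{-M}\sum_kD_k\,\delta_{k/n_1},\qquad\mathcal N=\int f_1f_2\,d\mu,$$
where $\delta_r$ is the point mass at $r$. The image of $dz$ under $r=|z|^2/n$ is $n^M\mu$. From (28),
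$$Q(z)=\frac{f_1(r)f_2(r)}{n^M\mathcal N},\qquad\langle\mathbf k|\hat\rho_B|\mathbf k\rangle=\frac{(\varphi h)(|\mathbf k|/n_1)}{n_1^M\,\mathcal N}.$$
Since $S(Z|B)=S(Z)-S(B)$,
$$\mathcal N\,\big(S(Z|B)+M\ln\eta_1\big)=\int\Psi(\varphi h)\,d\mu_1-\int\Psi(f_1f_2)\,d\mu.\tag{29}$$
Writing out the Poisson and Gamma densities also gives, for bounded $\chi$ of compact support,
$$\int\chi\,d\mu_1=\int T_1\chi\,d\mu,\qquad\int\chi\,h\,d\mu_1=\int(T_1\chi)\,f_2\,d\mu.\tag{30}$$

Let $\mathcal D\chi=r\chi''/2$ and $\omega=\varphi\,(1+2\ln\varphi)$. The functions $\varphi$, $\varphi^2$ and $\omega$ are $C^4$ and vanish on $[1,\infty)$, so Lemma 4 in the Appendix applies to them. In particular, $f_2=\varphi+O(1/n)$ uniformly, and $\mathcal N\to\int\varphi^2d\mu>0$.

For $k<n_1$, the variable $\Gamma/n_1$ has mean $k/n_1+O(1/n)$ and variance $O(1/n)$. Taylor's formula therefore gives $h=\varphi+O(1/n)$, uniformly at the points $k/n_1<1$. At these points, the inequality $\ln(h/\varphi)\le h/\varphi-1$ implies
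$$\Psi(\varphi h)\le\omega h-\varphi^2+(h-\varphi)^2.$$
At the other points $\Psi(\varphi h)=0$. Since $\mu_1([0,1))$ stays bounded, (30) and Lemma 4 yield
$$\int\Psi(\varphi h)\,d\mu_1\le\int\left(\omega\varphi-\varphi^2+\frac{\varphi\,\mathcal D\omega-\mathcal D(\varphi^2)}{n_1}+\frac{\omega\,\mathcal D\varphi}{n_2}\right)d\mu+O(n^{-2}).\tag{31}$$

We now bound the last integral in (29) from below. On $[0,1)$, convexity gives $\Psi(f_1f_2)\ge f_1f_2\,(1+2\ln\varphi)-\varphi^2$, and $\ln\varphi$ is $\mu$-integrable there. On $[1,\infty)$ we use $\Psi(f_1f_2)\ge-\sqrt{f_1f_2}$, where $f_i=O(n^{-2}e^{-r})$. Lemma 4 then gives
$$\int\Psi(f_1f_2)\,d\mu\ge\int\left(\omega\varphi-\varphi^2+\Big(\frac1{n_1}+\frac1{n_2}\Big)\omega\,\mathcal D\varphi\right)d\mu-O(n^{-2}).\tag{32}$$

The integrands on the right-hand sides of (31) and (32) coincide, because on $[0,1)$
$$\varphi\,\omega''-\omega\,\varphi''=\big(\varphi^2(\omega/\varphi)'\big)'=(\varphi^2)''.$$
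By (29), $S(Z|B)\le-M\ln\eta_1+O(n^{-2})$. By symmetry, $S(Z|C)\le-M\ln\eta_2+O(n^{-2})$.

Finally, (12) implies $e^{-S(Z|B)/M}+e^{-S(Z|C)/M}\le1=\eta_1+\eta_2$. Each of the two upper bounds therefore gives the matching lower bound for the other memory. The value of $S(A|B)$ follows from the equality case of (6). ∎

**Theorem 8 (optimality of the constants over all $M$).** *The constants $e^2/12$ in (19) and $e^2/3$ in (24) cannot be replaced by larger constants independent of $M$ and of the dimensions.*

*Proof.* Fix an integer $\nu\ge1$. In (27), take $\eta_1=\eta_2=1/2$, and let $\alpha=\beta$ be the indicator function of $\{\nu M\}$. Both memories are maximally mixed in dimension $d=D_{\nu M}$, so
$$S(A|B)=0,\qquad S(Z|B)=S(Z|C)=S(Z)-\ln d.$$
The system $A$ holds $2\nu M$ photons. Gaussian densities maximize the entropy at given second moment, so $S(Z)\le M+M\ln(2\nu+1)$.

Suppose that (24) holds with $c$ in place of $e^2/3$, or that (19) holds with $c/4$ in place of $e^2/12$. For these states, either inequality reads $e^{2S(Z|B)/M}\ge4+c\,d^{-2/M}$. Hence
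$$c\le e^2(2\nu+1)^2-4\,D_{\nu M}^{2/M}.$$
As $M\to\infty$, Stirling's formula gives $D_{\nu M}^{1/M}\to e^{g(\nu)}$. Since
$$g(\nu)=1+\ln\left(\nu+\tfrac12\right)-\frac1{24\nu^2}+O(\nu^{-3}),$$
letting $\nu\to\infty$ afterwards yields $c\le e^2/3$. ∎

## Appendix

**Lemma 3 (photon-number truncation).** *Let $B$ be finite-dimensional and let $\hat\rho_{AB}$ have finite average energy. Let $\hat\rho^{(n)}_{AB}$ be its normalized compression to the subspace $\hat N\le n$. As $n\to\infty$, $S(A|B)$ and $S(Z|B)$ converge to their values for $\hat\rho_{AB}$, and $\mathcal J\le\liminf\mathcal J^{(n)}$.*

*Proof.* The states converge in trace norm and have uniformly bounded energy. The von Neumann entropy is continuous along such sequences whenever the Hamiltonian has a finite partition function at every temperature [6]. This applies to $\hat N\otimes\hat{\mathbb I}_B$, so $S(AB)$ converges. So does $S(B)$, because $B$ is finite-dimensional.

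Moreover, $\hat Q_B^{(n)}\to\hat Q_B$ uniformly, and
$$0\le-\operatorname{Tr}\Psi\big(\hat Q_B^{(n)}\big)\le|z|\,Q^{(n)}+e^{-|z|}\dim B.$$
The second moments of the $Q^{(n)}$ are bounded, so the tails of the integral in (4) are uniformly small. Hence $S(Z|B)$ converges.

Finally, $\sqrt{Q^{(n)}}\to\sqrt Q$ in $L^2$, and the Dirichlet integral is lower semicontinuous in $L^2$. ∎

The next lemma is a form of the classical expansion of the Szász operators [25].

**Lemma 4 (Poisson averages).** *Let $\chi\in C^4([0,\infty))$ vanish on $[1,\infty)$. There is a constant $C_\chi$ such that, for all $\nu\ge8$ and $r\ge0$, with $K$ Poisson of mean $\nu r$,*
$$\left|\mathbb E\,\chi(K/\nu)-\chi(r)-\frac{r\,\chi''(r)}{2\nu}\right|\le\frac{C_\chi\,e^{-r}}{\nu^2}.$$

*Proof.* The variable $K/\nu$ has mean $r$. Its second, third and fourth central moments are $r/\nu$, $r/\nu^2$ and $3r^2/\nu^2+r/\nu^3$. For $r\le4$, the claim follows from Taylor's formula with a fourth-order remainder.

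For $r\ge4$, we have $\chi(r)=\chi''(r)=0$ and
$$|\mathbb E\,\chi(K/\nu)|\le\|\chi\|_\infty\,\mathbb E\,e^{\nu-K}=\|\chi\|_\infty\,e^{\nu-\nu r(1-1/e)}\le\|\chi\|_\infty\,e^{-\nu r/4}\le\|\chi\|_\infty\,e^{-\nu/2-r}.\qquad∎$$
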